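\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\Tr}{Tr}

\title{Polynomial-Time Cost-Dependent Formulations in the Original Space Exist for the Graphical TSP, but not for the Steiner TSP unless $\NP=\RP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Graphical Traveling Salesperson Problem (GTSP) asks for a cheapest closed walk through all nodes of a graph with nonnegative edge costs.
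  Naddef asked for a simple mixed-integer formulation whose only integer variables are the edge multiplicities.
  Carr and Simonetti, and then Walter, gave negative answers for formulations that retain every tour.
  We settle the question for formulations that are built from the instance in polynomial time and need to retain only one optimal tour.
  For the GTSP the answer is positive: there is an explicit compact formulation that depends only on the order of the edge costs and all of whose solutions are tours.
  For the Steiner TSP, in which some nodes may be skipped, the answer is negative unless $\NP=\RP$.
  This holds even for unit costs and maximum degree three, even if solutions that are not tours are tolerated, and even for exponentially many inequalities with a polynomial-time separation algorithm.
  The proof list-decodes a satisfying assignment of a Boolean formula from the cutting planes that remove the all-ones vector.
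\end{abstract}

\section{Introduction}

Consider a connected graph $G=(V,E)$ with costs $c\in\Q_{\ge0}^E$ and a set $R\subseteq V$ of at least two \emph{required} nodes.
We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{e\in F}x_e$.
A \emph{tour} is a feasible solution of
\begin{subequations}
  \label{eq_tour}
  \begin{alignat}{3}
    \min\quad & c\tp x \\
    \text{s.t.}\quad & x(\delta(S))\ge 2 &\quad& \forall S\subseteq V \text{ with } \varnothing\ne S\cap R\ne R \label{eq_tour_cut}\\
    & x(\delta(v)) \text{ is even} && \forall v\in V \label{eq_tour_parity}\\
    & x\in\Z_{\ge0}^E .
  \end{alignat}
\end{subequations}
This is the \emph{Steiner TSP}, and the case $R=V$ is the \emph{Graphical Traveling Salesperson Problem} (GTSP).
Both were studied by Cornu\'ejols, Fonlupt and Naddef~\cite{CFN} as a way to solve routing problems directly on a sparse network; see~\cite{LNT} for compact models.

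Constraint~\eqref{eq_tour_parity} is not linear, and the usual remedy is an extra integer variable for each node.
Naddef's challenge, as reported in~\cite[Section~4.2]{CS}, is to find a simple formulation that finds optimal tours while requiring integrality of $x$ and of nothing else.
Carr and Simonetti~\cite{CS} count polynomial size or polynomial-time separation as simple.
They showed that deciding whether the all-ones vector $\one$ is a convex combination of GTSP tours is $\NP$-hard, and concluded that no efficiently certifiable inequalities meet the challenge unless $\NP=\coNP$.
Walter~\cite{Walter} observed that in $K_{2,3}$ the vector $\one$ is the midpoint of two optimal tours without being a tour.
Hence the set of tours has no such formulation of any size.

Both arguments assume that all tours, or at least all optimal ones, remain feasible.
Similarly, the lower bounds in~\cite{KW,HWZ,CWZ,SSW} on the size of mixed-integer programs and on their number of integer variables concern feasible regions that are fixed before the objective is known.
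A modeler, however, sees the whole instance and may discard tours by dominance or symmetry, as long as one optimal tour survives.
We determine whether the challenge can be met with this freedom.
For the GTSP it can, and it suffices to sort the edges.
Call $c\ge0$ \emph{compatible} with a total order $\prec$ on $E$ if $e\prec f$ implies $c_e\le c_f$.

\begin{theorem}
  \label{thm_gtsp}
  Given a connected graph $G$ and a total order $\prec$ on its edges, one can construct in polynomial time a mixed-integer program with $O(|V||E|)$ variables and constraints, whose only integer variables are the $x$-variables, such that
  \begin{enumerate}
    \item every feasible $x$ is a GTSP tour, and
    \item for every $c$ compatible with $\prec$, some feasible $x$ is an optimal tour.
  \end{enumerate}
\end{theorem}

Unit costs are compatible with every order, so in the unweighted case the formulation depends on the graph alone.
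Its ingredients are known.
The split of $x$ into single and double traversals is that of Carr and Simonetti, who require the single traversals to be integral.
Ghiani and Laporte~\cite{GL} used, for the rural postman problem, that double traversals can be confined to a minimum spanning tree, and they gave each tree edge a second binary variable.
The new point is that integrality of $x$ then forces both parts of the split to be integral.
We also show that the formulation uses, up to a constant factor, as few bits of the order as possible (Proposition~\ref{prop_orders}).

One may suspect that access to the instance makes any such challenge easy, since integer programming is $\NP$-hard and can therefore express the problem in some way.
Our second theorem shows that this is not so.
A \emph{formulation scheme} assigns to each instance $I$ a convex set $Q_I\subseteq\R^E$ such that at least one optimal tour is an optimal solution of
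\begin{equation}
  \label{eq_scheme}
  \min\{c\tp x : x\in Q_I\cap\Z^E\}.
\end{equation}
Here $Q_I$ stands for the projection of the continuous relaxation onto the $x$-variables.
Other tours may be missing from $Q_I$, and~\eqref{eq_scheme} may have feasible and even optimal solutions that are not tours.

A vector $a\in\Q^E$ \emph{separates} a point $\hat x\in\Z^E$ if $a\tp x>a\tp\hat x$ for all $x\in Q_I$.
The scheme is \emph{separable} if a polynomial-time algorithm, given $I$ and $\hat x$, either correctly reports $\hat x\in Q_I$ or returns a separating vector.
By linear programming, this covers every mixed-integer program with additional continuous variables that can be written down in polynomial time.
In particular, Theorem~\ref{thm_gtsp} gives a separable scheme for the GTSP.
More generally, the scheme is \emph{certifiable} if there is a polynomial-time verifier that accepts only separating vectors and, for every $\hat x\notin Q_I$, accepts some vector with some certificate, both of polynomial length.
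This covers the inequality classes with efficiently verifiable membership considered in~\cite{CS}.

\begin{theorem}
  \label{thm_steiner}
  Consider the Steiner TSP with unit costs on graphs of maximum degree three.
  It has no separable formulation scheme unless $\NP=\RP$, and no certifiable one unless $\coNP\subseteq\NP/\mathsf{poly}$.
\end{theorem}

The last inclusion would collapse the polynomial hierarchy~\cite{Yap}.
Some assumption is necessary, because if $\mathsf{P}=\NP$ one can let $Q_I$ consist of a single optimal tour.
Nodes outside $R$ are often eliminated by introducing an edge for each shortest path between required nodes.
Theorem~\ref{thm_steiner} says that, under its assumptions, some such change of the integer variables cannot be avoided.

The core of the proof is that it is hard to find an open halfspace whose boundary passes through the center of the cube and which contains a satisfying assignment of a given formula.
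Hardness of approximating witnesses in Hamming distance is known~\cite{KS,FLN,SY}.
In our setting the weights are arbitrary, there is no margin, and auxiliary variables cannot be hidden from the halfspace.
We therefore mask every variable, in the spirit of private circuits~\cite{ISW}, with linear hash values of the witness itself, as in~\cite{GoldreichLevin}.
The combination of unique witnesses with list decoding follows Sivakumar~\cite{Sivakumar}.

\section{Existence of the formulation for the GTSP}

Throughout this section $R=V$.
The words \emph{first} and \emph{last} refer to $\prec$.
The formulation is
\begin{subequations}
  \label{eq_mip}
  \begin{alignat}{3}
    & x=y+2z \\
    & \sum_{f\in F}(1-y_f)+y(\delta(v)\setminus F)\ge1 &\quad& \forall v\in V,\ F\subseteq\delta(v),\ |F|\text{ odd} \label{eq_mip_parity}\\
    & y(\delta(S))+2z_e\ge2 && \forall\, \varnothing\ne S\subsetneq V,\ e\text{ first in }\delta(S) \label{eq_mip_cut}\\
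    & z_e\le\sum_{f\in P:\,f\succeq e}(1-y_f) && \forall e=uv\in E,\ P\text{ a $u$-$v$-path} \label{eq_mip_path}\\
    & x\in\Z^E,\quad y,z\in[0,1]^E .
  \end{alignat}
\end{subequations}
Constraint~\eqref{eq_mip_cut} strengthens~\eqref{eq_tour_cut}: a double traversal counts only on the first edge of the cut.

\begin{proof}[Proof of Theorem~\ref{thm_gtsp}]
  Call $Y\subseteq E$ \emph{even} if all degrees in $(V,Y)$ are even.
  Let $Z(Y)$ be the set of edges $e$ whose ends are not connected in $Y\cup\{f:f\prec e\}$.
  These are the edges that Kruskal's algorithm adds when started from $Y$.
  Thus $Y\cup Z(Y)$ connects $V$, and for compatible $c$ no cheaper set than $Z(Y)$ achieves this.
  We claim that the solutions of~\eqref{eq_mip} are exactly those given by the characteristic vectors $y=\chi^Y$ and $z=\chi^{Z(Y)}$ with $Y$ even.

  Such a point satisfies~\eqref{eq_mip_parity} because $Y\cap\delta(v)\ne F$.
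  If $Y$ meets a cut, it does so at least twice.
  Otherwise the first edge of the cut belongs to $Z(Y)$.
  This gives~\eqref{eq_mip_cut}.
  If $e\in Z(Y)$, then every path between its ends contains an edge $f\succeq e$ outside $Y$, which gives~\eqref{eq_mip_path}.

  Conversely, let $(x,y,z)$ be feasible, and call an edge $e$ fractional if $0<y_e<1$.
  Suppose that a node $v$ meets exactly one fractional edge $e$, and let $F_1=\{f\in\delta(v):y_f=1\}$.
  One of $F_1$ and $F_1\cup\{e\}$ is odd, and for this set the left-hand side of~\eqref{eq_mip_parity} is $y_e$ or $1-y_e$, which is impossible.
  So if there is a fractional edge, there is a cycle of fractional edges.
  Let $e$ be its last edge and $P$ the rest of the cycle.
  Then~\eqref{eq_mip_path} yields $z_e=0$, so $y_e=x_e\in\Z$, a contradiction.
  Hence $y=\chi^Y$, and $Y$ is even by~\eqref{eq_mip_parity}.

  If $e\notin Z(Y)$, a path in $Y\cup\{f:f\prec e\}$ between its ends forces $z_e=0$ by~\eqref{eq_mip_path}.
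  If $e\in Z(Y)$, let $S$ be the component of one of its ends in that edge set.
  Then $e$ is first in $\delta(S)$ and $y(\delta(S))=0$, so $z_e=1$ by~\eqref{eq_mip_cut}.
  This proves the claim, and hence every feasible $x$ is a tour.

  Now let $c$ be compatible and let $x'$ be any tour.
  Let $Y$ consist of the edges on which $x'$ is odd, and $Z'$ of those on which it is even and positive.
  Then $Y$ is even and $Y\cup Z'$ connects $V$.
  Therefore $c\tp x'\ge c(Y)+2c(Z')\ge c(Y)+2c(Z(Y))$, which is the cost of a solution of~\eqref{eq_mip}.

  It remains to write~\eqref{eq_mip} compactly with continuous variables.
  Together with the bounds on $y$, the constraints~\eqref{eq_mip_parity} at $v$ describe the convex hull of the $0/1$-vectors on $\delta(v)$ with an even sum~\cite{Jeroslow}.
  This polytope has an extended formulation of size $O(|\delta(v)|)$, namely a unit flow through a layered network that tracks the parity~\cite{CK}.
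  For $e$ outside the spanning tree $T\coloneqq Z(\varnothing)$, no cut has $e$ as its first edge, and~\eqref{eq_mip_path} just says $z_e=0$.
  For $e=uv\in T$, the constraints~\eqref{eq_mip_cut} hold if and only if there is a $u$-$v$-flow of value $2-2z_e$, where $f$ has capacity $2$ if $f\prec e$ and $y_f$ otherwise.
  The constraints~\eqref{eq_mip_path} hold if and only if there is $\pi\in\R^V$ with $\pi_u-\pi_v\ge z_e$ that is constant along every $f\prec e$ and changes by at most $1-y_f$ along every other edge $f$.
  This takes $O(|E|)$ variables and constraints per edge of $T$.
\end{proof}

In Walter's example $K_{2,3}$, let $s$ and $t$ be the nodes of degree three and put the edges at $s$ first.
Then~\eqref{eq_mip} has four solutions, and all satisfy $x(\delta(t))=2$.
This equation cuts off $\one$ together with one of the two tours whose midpoint it is.

The sets $Z(Y)$ depend only on $T$ and the order within $T$.
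On $K_n$ our formulations thus have at most $n^{n-2}(n-1)!$ different feasible sets.
The midpoint argument of~\cite{Walter,LVZ} shows that $n^{\Omega(n)}$ are needed.

\begin{proposition}
  \label{prop_orders}
  Let $n=4k+3$ with $k\ge2$.
  Suppose that each order on the edges of $K_n$ is assigned a convex set whose integer points have properties~1 and~2 of Theorem~\ref{thm_gtsp}.
  Then at least $k!/2$ different sets of integer points occur.
\end{proposition}

\begin{proof}
  Take a cycle $C$ on $3(k+1)$ nodes, name every third node $b_0,\dots,b_k$, and call the nodes outside the cycle $a_1,\dots,a_k$.
  For a permutation $\rho$ of $\{1,\dots,k\}$, order the edges as follows: the matching edges $a_ib_{\rho(i)}$, the edges $a_ib_0$, the edges $a_1a_2,\dots,a_{k-1}a_k$, the edges of $C$, and all others.
  For $2\le j\le k$, give cost $4$ to the matching edges, cost $5$ to the edges $a_ib_0$ and to $a_ia_{i+1}$ for $i<j$, cost $M=8k$ to the remaining edges $a_ia_{i+1}$ and to those of $C$, and a prohibitive cost to all others.
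  These costs are compatible with the order.
  Let $x^{\rho,j}$ traverse $C$ and the cycle $b_0a_1\dots a_jb_0$ once, and the matching edges at $a_{j+1},\dots,a_k$ twice.
  It costs less than $3(k+1)M+M$.

  This is the only optimal tour.
  Indeed, a three-edge segment of $C$ costs at least $4M$ unless each of its edges is used once.
  So an optimal tour traverses $C$ once, uses no other edge of cost $M$, and is even on the matching edges.
  Each $a_i$ with $i>j$ then costs at least $8$, with equality only for its doubled matching edge.
  The edges meeting $A=\{a_1,\dots,a_j\}$ cost $\frac52\Delta+\frac32\mu+\frac52\eta$.
  Here $\Delta\ge2j$ is the degree sum over $A$, and $\mu$ and $\eta$ count the traversals from $A$ along matching edges and to $b_0$.
  All three numbers are even, and $\mu+\eta\ge2$.
  A cost of at most $5j+5$ forces $\Delta=2j$ and $\mu+\eta=2$.
  Then $\mu=2$ would disconnect the other nodes of $A$, so the tour contains the cycle $b_0a_1\dots a_jb_0$.

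  Any two permutations $\rho\ne\rho'$ with $\rho(1)<\rho(2)$ and $\rho'(1)<\rho'(2)$ map $\{j+1,\dots,k\}$ to different sets for some $j\ge2$.
  The midpoint of $x^{\rho,j}$ and $x^{\rho',j}$ is then integral and has degree three at some $b_i$.
  Hence the two orders have different sets of integer points.
\end{proof}

\section{Nonexistence of the formulation for the Steiner TSP}

We identify an assignment to $N$ Boolean variables with the vector $\sigma\in\{\pm1\}^N$, where $\sigma_j=-1$ means that variable $j$ has value $1$.
The first lemma maps the cube of assignments affinely into the space of tours, with its center going to the integer point $\one$.

\begin{lemma}
  \label{lem_embedding}
  Given a CNF formula $\Phi$ with $N$ variables, one can construct in polynomial time a Steiner TSP instance with unit costs and maximum degree three, and a matrix $D\in\{0,\pm1\}^{E\times N}$, such that the tours of cost at most $|E|$ are exactly the vectors $\one+D\sigma$ for which $\sigma$ satisfies $\Phi$.
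\end{lemma}

\begin{figure}[htb]
  \centering
  \begin{tikzpicture}[
    ring/.style={thick,draw,circle,inner sep=0mm,minimum size=8mm},
    conn/.style={thick,draw,rectangle,inner sep=1mm}]
    \node[conn] (Kn) at (0,0) {$K_{\neg\lambda}$};
    \node[ring] (r) at (1.6,0.7) {$r$};
    \node[ring] (q) at (1.6,-0.7) {$q_j$};
    \node[conn] (Kp) at (3.2,0) {$K_\lambda$};
    \node[ring] (u) at (4.8,0.7) {$u_o$};
    \node[ring] (v) at (4.8,-0.7) {$v_o$};
    \node[conn] (Ko) at (6.4,0) {$K_o$};
    \node[ring] (w) at (8,0) {$u_{o^+}$};
    \draw[thick] (Kn)--(r)--(Kp)--(u)--(Ko)--(w);
    \draw[thick] (Kn)--(q)--(Kp)--(v)--(Ko);
  \end{tikzpicture}
  \caption{Rings (circles) and connectors (boxes) for an occurrence $o$ of a literal $\lambda$ of variable $j$.}
  \label{fig_gadget}
\end{figure}

\begin{proof}
  By repeating literals we may assume that each clause has at least two occurrences of literals.
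  Order the occurrences in each clause cyclically, write $o^+$ for the successor of $o$, and let $n_0$ be the total number of occurrences.

  The graph consists of \emph{rings}, which are cycles, and \emph{connectors}, which are trees; see Figure~\ref{fig_gadget}.
  There is a ring $r$, a ring $q_j$ for each variable $j$, and two rings $u_o,v_o$ for each occurrence $o$.
  Their number is $g=1+N+2n_0$.
  For each of the two literals $\lambda$ of variable $j$, a connector $K_\lambda$ joins $r$, $q_j$ and the rings $u_o,v_o$ of all occurrences $o$ of $\lambda$.
  For each occurrence $o$, a connector $K_o$ joins $u_o$, $v_o$ and $u_{o^+}$.

  Let $\alpha$ be the square of the largest number of rings joined by one connector.
  A connector that joins $d$ rings has $d$ leaves, one on each of these rings, and $\alpha(d-1)$ edges.
  For $d=2$ it is a path.
  For $d\ge3$, take a tree with $d$ leaves whose other nodes have degree three.
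  Keep its $d-3$ inner edges and replace the $d$ pendant edges by paths with at most $\alpha-d$ edges each.
  The total $\alpha(d-1)$ can be reached because $\alpha\ge d^2$.
  A subtree containing $i$ of the leaves, where $2\le i<d$, has at least $\alpha(d-1)-(d-i)(\alpha-d)-(d-3)>\alpha(i-1)$ edges.
  Thus:
  \begin{quote}
    $(*)$ A subtree with at least one edge that contains $i$ leaves of the connector has at least $\alpha\max\{i-1,0\}$ edges, with equality only for the whole connector.
  \end{quote}
  The leaves on a ring are distinct nodes, and consecutive ones are joined by \emph{segments} of $\ell=2\alpha g$ edges.
  The required nodes are the nodes of the rings.
  The graph is connected and has maximum degree three.
  The connectors together have $\alpha(2N+2n_0)+2\alpha n_0=2\alpha(g-1)$ edges.

  Let $x$ be a tour of cost at most $|E|$.
  On a segment, all entries of $x$ have the same parity and at most one is zero.
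  So a segment costs at least $\ell$, and at least $2\ell-2>\ell+2\alpha(g-1)$ if its entries are even.
  The latter exceeds the budget, so $x$ is odd on all rings.
  The edges of a connector on which $x$ is odd then form an even subgraph of a tree, so there are none.

  The support of $x$ within the connectors consists of subtrees that together join all $g$ rings.
  Their values $\max\{i-1,0\}$ therefore sum to at least $g-1$, and by $(*)$ the connectors cost at least $2\alpha(g-1)$.
  Hence equality holds throughout.
  This means that $x$ is $1$ on the rings, $2$ on the connectors of some family $\mathcal K$, and $0$ elsewhere, and that the incidence graph between $\mathcal K$ and the rings is a tree.

  The ring $q_j$ meets only $K_\lambda$ and $K_{\neg\lambda}$, and these two also share $r$.
  So exactly one of them is in $\mathcal K$, and we declare its literal true.
  This defines an assignment $\sigma$.
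  For an occurrence $o$ of $\lambda$, the ring $v_o$ meets only $K_\lambda$ and $K_o$, and these two also share $u_o$.
  So $K_o\in\mathcal K$ if and only if $\lambda$ is false.
  Consequently $x$ equals $1+\sigma_j$ or $1-\sigma_j$ on each connector, where the index and the sign depend only on the connector.
  This defines $D$ with $x=\one+D\sigma$.

  Conversely, for any assignment $\sigma$ the vector $\one+D\sigma$ has even degrees.
  Its cost is $|E|$, since its connectors cost $2\alpha(N+2n_0)$.
  If all literals of a clause are false, the rings of that clause are cut off from $r$.
  If one is true, then following $o\mapsto o^+$ joins all of them to $r$.
  Every $q_j$ is joined to $r$ in any case.
  So $\one+D\sigma$ is a tour if and only if $\sigma$ satisfies $\Phi$.
\end{proof}

If $\Phi$ is unsatisfiable, a formulation has to cut off $\one$.
If it also does so for a satisfiable $\Phi$, it reveals a vector $h$ with $h\tp\sigma>0$ for a satisfying assignment $\sigma$.
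For many formulas such an $h$ is easy to find, for instance if there is a unit clause.
We now construct formulas for which it is not.
We use the following list-decoding theorem~\cite{Sudan,GS}: given at most $n$ distinct points of $\F^2$, where $\F$ is a finite field, all polynomials of degree at most $m$ whose graphs contain more than $2\sqrt{mn}$ of the points can be listed in time polynomial in $m$, $n$ and $|\F|$.

\begin{lemma}
  \label{lem_decoding}
  There are two deterministic polynomial-time algorithms with the following properties.
  The \emph{encoder} turns a 3-CNF formula $\psi$ into a family of CNF formulas $\Phi_\tau$, each with as many satisfying assignments as $\psi$.
  The \emph{decoder} receives $\psi$ and a rational vector $h_\tau$ for each $\tau$, and either fails or returns a satisfying assignment of $\psi$.
  It does not fail if $\psi$ is uniquely satisfiable and $h_\tau\tp\sigma_\tau>0$ for all $\tau$, where $\sigma_\tau$ is the satisfying assignment of $\Phi_\tau$.
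\end{lemma}

\begin{proof}
  Let $\psi$ have $m$ variables, and put $\kappa=8m+4$.
  We use $m(\kappa+1)$ \emph{wires}, called $W_t$ and $P_{it}$ for $1\le t\le m$ and $1\le i\le\kappa$.
  Every $\Phi_\tau$ has a variable $b_i$ for each $i$ and a variable $s_\omega$ for each wire $\omega$, in total $N=\kappa+m(\kappa+1)$ variables.
  Boolean values are added in $\F_2$.

  Split $\{1,\dots,\kappa\}$ into $4m+2$ pairs.
  Since $\binom{4m+2}{2}\ge m(\kappa+1)$, we can assign to each wire $\omega$ its own union $I_\omega$ of two of these pairs.
  Thus $|I_\omega|=4$ and $|I_\omega\mathbin{\triangle}I_{\omega'}|\ge4$ for $\omega\ne\omega'$.
  The \emph{value} of a wire is
  \[
    \hat\omega\coloneqq s_\omega+\sum_{i\in I_\omega}b_i .
  \]
  Let $\F$ be the smallest field of characteristic two with $|\F|>16mN^{10}$, and let $\Tr\colon\F\to\F_2$ be its trace.
  Choose $\gamma_1,\dots,\gamma_\kappa\in\F$ such that
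  \begin{equation}
    \label{eq_gamma}
    \gamma(J)\coloneqq\sum_{i\in J}\gamma_i\ne0\qquad\text{whenever } 1\le|J|\le10 .
  \end{equation}
  This can be done greedily, because each step excludes at most $\kappa^9<|\F|$ elements.

  \emph{The encoder.}
  For $\tau=(\theta,\xi)\in\F^2$, the formula $\Phi_\tau$ says that $(\hat W_1,\dots,\hat W_m)$ satisfies every clause of $\psi$ and that
  \[
    \hat P_{it}=\hat P_{i,t-1}+\Tr(\theta\gamma_i\xi^t)\,\hat W_t
    \qquad\text{and}\qquad
    \hat P_{im}=b_i
  \]
  for all $i$ and $t$, where $\hat P_{i0}\coloneqq0$.
  Each condition involves at most $15$ variables, so it can be written with a bounded number of clauses and no further variables.
  The map $(s,b)\mapsto((\hat\omega)_\omega,b)$ is a bijection, and the conditions determine all $\hat P_{it}$ and $b_i$ from the $\hat W_t$.
  So $\Phi_\tau$ and $\psi$ have equally many satisfying assignments.

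  \emph{The satisfying assignments.}
  Suppose that $w\in\F_2^m$ is the only satisfying assignment of $\psi$.
  For each variable $j$ of $\Phi_\tau$ and $1\le t\le m$ define
  \[
    J_{jt}\coloneqq
    \begin{cases}
      \{i\} & \text{if $j$ is $b_i$},\\
      I_\omega\mathbin{\triangle}\{i\} & \text{if $j$ is $s_\omega$ with $\omega=P_{it'}$ and $t\le t'$},\\
      I_\omega & \text{if $j$ is $s_\omega$, in all other cases},
    \end{cases}
  \]
  and let $p_j(X)\coloneqq\sum_{t=1}^m\gamma(J_{jt})\,w_t\,X^t$.
  In the satisfying assignment of $\Phi_\tau$ we have $\hat W_t=w_t$ and $\hat P_{it'}=\Tr\bigl(\theta\sum_{t\le t'}\gamma_iw_t\xi^t\bigr)$ and $b_i=\hat P_{im}$.
  Solving for $s_\omega$ gives
  \begin{equation}
    \label{eq_character}
    (\sigma_\tau)_j=\varepsilon_j\,(-1)^{\Tr(\theta\,p_j(\xi))},
  \end{equation}
  where $\varepsilon_j=(-1)^{w_t}$ if $j$ is $s_{W_t}$ and $\varepsilon_j=1$ otherwise.
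  Neither $\varepsilon_j$ nor $p_j$ depends on $\tau$.

  For fixed $t$, the sets $J_{jt}$ are pairwise distinct and have between one and five elements.
  Indeed, those of the $b_i$ are singletons, and that of $s_\omega$ differs from $I_\omega$ in at most one element.
  Let $\mathcal P$ consist of the polynomials $p_j$ and $p_j+p_k$ with $j\ne k$, so that $|\mathcal P|\le N^2$.
  By~\eqref{eq_gamma}, in every $p\in\mathcal P$ the coefficient of $X^t$ is nonzero if and only if $w_t=1$.
  It therefore suffices to find one member of $\mathcal P$.

  \emph{The decoder.}
  Scale each nonzero $h_\tau$ by a positive factor so that $\|h_\tau\|_\infty=1$.
  For each $\xi\in\F$, consider the at most $N^2$ functions $\varphi\colon\F\to[-1,1]$ given by $\theta\mapsto(h_{\theta,\xi})_j$ and by $\theta\mapsto(h_{\theta,\xi})_j(h_{\theta,\xi})_k$ with $j\ne k$.
  Compute the set $L_\xi$ of all $\beta\in\F$ such that one of these functions satisfies
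  \begin{equation}
    \label{eq_fourier}
    \biggl|\frac1{|\F|}\sum_{\theta\in\F}\varphi(\theta)\,(-1)^{\Tr(\theta\beta)}\biggr|\ge\frac1{2N^2}.
  \end{equation}
  By Parseval's identity each function contributes at most $4N^4$ elements.
  So there are at most $n\coloneqq4N^6|\F|$ points $(\xi,\beta)$ with $\beta\in L_\xi$.
  The size of $\F$ ensures $|\F|/N^2>2\sqrt{mn}$.
  Hence we can list all polynomials of degree at most $m$ that pass through at least $|\F|/N^2$ of these points.
  For each of them, set variable $t$ of $\psi$ to $1$ exactly if the coefficient of $X^t$ is nonzero, and return this assignment if it satisfies $\psi$.
  If none does, fail.

  \emph{Correctness.}
  Suppose that $h_\tau\tp\sigma_\tau>0$ for all $\tau$.
  Omitting the index $\tau$, we have $0<h\tp\sigma\le N$ and thus $N\,h\tp\sigma\ge(h\tp\sigma)^2$.
  Expanding the square gives
  \[
    N\sum_jh_j\sigma_j-\sum_{j\ne k}h_jh_k\sigma_j\sigma_k\ \ge\ \sum_jh_j^2\ \ge\ 1 .
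  \]
  Fix $\xi$ and average over $\theta$.
  The coefficients on the left have total absolute value less than $2N^2$.
  So the average of some term $h_j\sigma_j$ or $h_jh_k\sigma_j\sigma_k$ has absolute value at least $1/(2N^2)$.
  By~\eqref{eq_character} this is~\eqref{eq_fourier} with $\beta=p_j(\xi)$ or $\beta=p_j(\xi)+p_k(\xi)$.
  Thus for every $\xi$ some $p\in\mathcal P$ has $p(\xi)\in L_\xi$.
  One polynomial in $\mathcal P$ does so for at least $|\F|/N^2$ values of $\xi$.
  The decoder lists it and recovers $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_steiner}]
  Fix a formulation scheme.
  Given a 3-CNF formula $\psi$, apply the encoder and then Lemma~\ref{lem_embedding} to each $\Phi_\tau$, which yields instances $I_\tau$ and matrices $D_\tau$.
  Call a family $(a_\tau)$ a \emph{refutation} of $\psi$ if each $a_\tau$ separates $\one$ from $Q_{I_\tau}$ and the decoder fails on the vectors $h_\tau\coloneqq D_\tau\tp a_\tau$.

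  If $\psi$ is unsatisfiable, then every tour of $I_\tau$ is more expensive than $\one$.
  Since~\eqref{eq_scheme} has the value of an optimal tour, $\one\notin Q_{I_\tau}$ for all $\tau$.
  Moreover, every family of separating vectors is a refutation.

  If $\psi$ is uniquely satisfiable, then $\one+D_\tau\sigma_\tau$ is the only optimal tour of $I_\tau$ and hence lies in $Q_{I_\tau}$.
  Any $a_\tau$ that separates $\one$ thus satisfies $h_\tau\tp\sigma_\tau=a_\tau\tp D_\tau\sigma_\tau>0$.
  By Lemma~\ref{lem_decoding}, $\psi$ has no refutation.

  Valiant and Vazirani~\cite{VV} gave a randomized polynomial-time algorithm that maps a formula to a list of 3-CNF formulas.
  If the input is unsatisfiable, so are all formulas in the list.
  Otherwise, with probability at least $1/2$, one of them is uniquely satisfiable.

  Suppose that the scheme is separable.
  For every formula in the list, run the separation algorithm on $\one$ in each of its instances, and then the decoder.
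  Answer ``satisfiable'' unless this produces a refutation of every formula.
  This answer is never given for an unsatisfiable input, and it is given with probability at least $1/2$ for a satisfiable one.
  Hence $\NP=\RP$.

  Suppose that the scheme is certifiable.
  For inputs of length $n$, concatenate $n+1$ independent lists.
  By the union bound, one choice of the random bits produces a uniquely satisfiable formula for every satisfiable input of this length.
  Take these bits as advice.
  Then an input is unsatisfiable if and only if every formula in its list has a refutation whose vectors the verifier accepts.
  Such refutations and their certificates can be guessed and checked in polynomial time.
  Hence $\coNP\subseteq\NP/\mathsf{poly}$.
\end{proof}

The tours $\one+D\sigma$ traverse every edge of the rings.
Lemma~\ref{lem_embedding} therefore remains true if these edges are declared required, and so Theorem~\ref{thm_steiner} also holds for the rural postman problem on its original graph.
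The proof does not cover formulations with a few additional integer variables, and we leave open how many of them the Steiner TSP needs.

\end{document}
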